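# Strategic Classification with Unknown Costs: Finite VC Dimension Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification under 0/1 loss against spammers who manipulate their features at unknown personal costs. Honest agents are drawn from an unknown distribution, spammers are chosen by an oblivious adversary, and the learner sees only reported features and labels. We prove that a learner who may accept reports at random can obtain vanishing Stackelberg regret against a hypothesis class if and only if the class has finite VC dimension. The costs are arbitrary, and the spammers need not best respond. Obliviousness cannot be dropped: we construct a class of VC dimension at most two on which spammers who read past honest messages force every learner to err half the time. This also gives a negative answer to an open question on sequential prediction with abstention.

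## 1 Introduction

A spam filter is judged on messages that were written to get past it. Its designer does not know which rewritings a spammer can afford, and this varies from one spammer to the next. She can only publish a filter and watch what arrives. For data that does not react to the classifier, the VC dimension tells us which classes can be learned. We ask which classes she can learn.

Dong, Roth, Schutzman, Waggoner and Wu (2018) introduced this problem as strategic classification from revealed preferences. In their model, agents with negative labels manipulate and agents with positive labels are truthful. Performance is measured by *Stackelberg regret*, which charges each benchmark classifier for the responses that it would itself have provoked. They obtained sublinear regret for linear classifiers, convex surrogate losses, and convex homogeneous costs. They asked what can be done for 0/1 utilities, where convexity is lost, and for agents who optimize imperfectly.

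Earlier work leaves a wide gap on the first question. If the reports available to each agent are known, every class of finite VC dimension is learnable (Montasser et al., 2019). If they are unknown, the general guarantees require finite Littlestone dimension (Montasser et al., 2021), which excludes even thresholds on a line. Uniform convergence of the strategic loss does not help, because it fails for linear classifiers with personal costs (Sundaram et al., 2021).

We close this gap for strategic spammers. We add two features to the model of Dong et al. Honest agents are sampled independently from a distribution; without some such assumption, thresholds are unlearnable even when nobody manipulates. The learner also publishes acceptance *probabilities*, as in Braverman and Garg (2020) and the fractional model of Ahmadi et al. (2023).

### 1.1 Our Results and Techniques

Let the class have VC dimension $d$ and dual VC dimension $d^*$, which is always less than $2^{d+1}$.

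- **Every VC class is learnable.** The Stackelberg regret over $n$ rounds is $\tilde O(d\,(d^*)^{1/3}n^{2/3})$ (Theorem 2). We assume only that a spammer pays less than acceptance is worth to him. If spammers are also i.i.d., then $\tilde O(d^4/\varepsilon^2+d^3d^*/\varepsilon)$ agents suffice for excess error $\varepsilon$ (Theorem 3).
- **Obliviousness is necessary.** If spammers may depend on past honest messages, a class of VC dimension at most two forces regret $n/2-1$ (Theorem 4).

Linear classifiers admit the faster rate $\tilde O(\sqrt{dn}+d^2)$ (Appendix A). These results concern information, and our algorithms are not computationally efficient.

The algorithm accepts a report if learning that it is spam would eliminate many labelings of a sample of honest agents. One hopes that each mistake then shrinks the class. But the published classifier reveals the sample, so a spammer can choose a report that eliminates labelings of this sample and of no other. Our main observation is that *independent* reports of this kind must make real progress together, even if none does alone. The proof uses the VC property twice, once for the class and once for its dual. We arrange the interaction so that it produces such independent reports.

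### 1.2 Further Related Work

In the convex model of Dong et al., the bandit algorithm of Bakhtiari et al. (2026) gives regret $\tilde O(d^{3/2}\sqrt n)$, and Haghtalab et al. (2022) treat approximate best responses. Work on 0/1 loss has assumed bounded manipulations (Chen et al., 2020), particular norms (Ahmadi et al., 2021), or a manipulation graph that is known or belongs to a known family (Ahmadi et al., 2023; Cohen et al., 2024; Hutton et al., 2026). When agents of both labels have arbitrary unknown manipulations, even singletons are unlearnable (Shao et al., 2023). So the restriction to spammers matters.

The closest techniques come from prediction with abstention, in which an adversary injects correctly labeled points into an i.i.d. stream. Goel et al. (2023) showed that all VC classes are learnable there when the distribution is known, and asked whether that knowledge is needed. Our labeling count is a variant of their potential. For unknown distributions, Yu and Blanchard (2026) handle all VC classes when the injected *points* are chosen obliviously. They and Edelman and Goel (2026) handle structured classes against adaptive adversaries. In Theorem 2 only the agents are chosen obliviously: their reports react to the classifier, and no hypothesis need fit the data. Theorem 4 settles the general adaptive case, which to our knowledge was open.

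We index experts by their updates, following Ben-David et al. (2009). We use the dual VC dimension to approximate mixtures of hypotheses, following Moran and Yehudayoff (2016). The construction in Section 5 is inspired by methods for extending partial automorphisms (Hodkinson and Otto, 2003).

## 2 Model and Preliminaries

Let $H$ be a class of functions $h:X\to\{0,1\}$, where $1$ means acceptance. Before play, an adversary fixes a distribution $D$ on $X$ and labels $y_1,\dots,y_n\in\{-1,1\}$. For each $t$ with $y_t=-1$, it also fixes a *spammer*, who has two attributes:

- A cost $\kappa_t:X\to[0,\infty]$ that vanishes at his true features. Acceptance is worth $1$, so his *affordable* reports are $A_t=\{z:\kappa_t(z)<1\}$.
- A response rule, which maps the published classifier and his independent private randomness to a report in $A_t$.

The learner knows only $H$ and $n$. Round $t$ proceeds as follows.

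1. The learner publishes $p_t:X\to[0,1]$.
2. If $y_t=1$, an honest agent reports a fresh draw $\hat x_t\sim D$. Otherwise the spammer reports $\hat x_t$ according to his rule.
3. The learner observes $(\hat x_t,y_t)$. Her loss is her error probability: $c(p_t,\hat x_t,y_t)$ equals $1-p_t(\hat x_t)$ if $y_t=1$, and $p_t(\hat x_t)$ if $y_t=-1$.

A benchmark $h$ faces best responses, with ties broken in its favor. Its loss is therefore $c_t(h)=1-h(\hat x_t)$ in honest rounds and $c_t(h)=\max_{z\in A_t}h(z)$ in spam rounds. The Stackelberg regret is

$$\mathcal R_S=\sum_{t=1}^n c(p_t,\hat x_t,y_t)-\min_{h\in H}\sum_{t=1}^n c_t(h).$$

Since spammers' reports are affordable,

$$c(h,\hat x_t,y_t)\le c_t(h)\qquad\text{for all }h\in H.\tag{1}$$

Let $d\ge1$ and $d^*\ge1$ bound the VC dimensions of $H$ and of the dual class $\{h\mapsto h(z):z\in X\}$. We may take $d^*<2^{d+1}$ (Assouad, 1983). For $V\subseteq H$ and $S\in X^m$, let $\Pi(V,S)$ be the number of labelings that $V$ induces on $S$. We make the customary measurability assumptions, which are automatic for countable $X$.

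We use three standard facts.

- **Sauer's lemma.** We have $\Pi(H,S)\le(m+1)^d$, and $\Pi(H,S)\le(em/d)^d$ if $m\ge d$.
- **One-inclusion density** (Haussler et al., 1994). A set $F\subseteq\{0,1\}^m$ of VC dimension at most $d$ spans at most $d|F|$ edges of the cube.
- **Hedge** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Given $N$ experts with losses in $[0,1]$, Hedge deterministically weights them. On every sequence, its weighted loss after $T$ rounds exceeds that of every expert by at most $O(\sqrt{T\ln N})$.

Our loss is affine in $p$, so publishing Hedge's weighted average of classifiers incurs exactly its weighted loss on the reports received.

We also need the double sampling argument for variables that are not identically distributed.

**Lemma 1.** *Let $(Z_j,Z_j')$, $j\le k$, be independent pairs, each consisting of two i.i.d. elements of $X\cup\{\bot\}$. Let $\mathcal E$ be a family of subsets of $X$ of VC dimension at most $d$. Let $G$ be the largest value of $|\{j:Z_j'\in E\}|$ over sets $E\in\mathcal E\cup\{\emptyset\}$ containing no $Z_j$. Then $\mathbb E G\le d\log_2(2k+1)+2$.*

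*Proof.* Condition on the unordered pairs. There are at most $(2k+1)^d$ traces of $\mathcal E$ on them. A trace meeting at least $g$ pairs avoids every $Z_j$ with probability at most $2^{-g}$. Hence $\Pr[G\ge g]\le\min\{1,(2k+1)^d2^{-g}\}$. Sum over $g\ge1$. ∎

## 3 Reduction to Finitely Many Experts

By (1), it suffices to compete with $H$ on the reports actually received. In this section we build a finite set of experts that nearly matches $H$ on those reports.

### 3.1 The Schedule and the Experts

Divide a stretch of play into $k$ *phases*, each consisting of $k$ *cells* of at most $L$ rounds. Give each cell its own *batch* of $B$ independent blocks $S_1,\dots,S_B\sim D^m$. Here $m\ge0$ and $B=\lceil C_0(d^*+\ln k)\rceil$ for a large absolute constant $C_0$. Batches are independent of one another and of the agents in this stretch.

Call the learner *isolated* if what she publishes in a cell depends only on:

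- the reports, labels and batches of earlier phases;
- the batch of this cell;
- the reports and labels seen so far in this cell.

For an isolated learner, the cells of a phase are independent conditionally on the earlier phases. This is where we need an oblivious adversary.

For a nonempty $V\subseteq H$, let $V^{z\to b}=\{h\in V:h(z)=b\}$. Given a batch, define

$$\rho_b(z)=\frac1B\sum_{s=1}^B\frac{\Pi(V^{z\to b},S_s)}{\Pi(V,S_s)}.$$

An expert holding $V$ **accepts $z$ exactly when $\rho_0(z)\le2/3$**, using the batch of the current cell.

Every expert starts with $V=H$ and makes at most $U=\lceil10d\ln(m+1)\rceil$ updates. At the end of each phase, list the labelings that $H$ induces on the reports of that phase. An update restricts $V$ to one of these labelings. An expert is specified in advance by the phases in which it updates and the list positions it selects. It ignores an instruction that is out of range or would empty $V$. The number of experts thus satisfies

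$$N\le\bigl(1+k(kL+1)^d\bigr)^U.\tag{2}$$

### 3.2 One Expert Tracks Each Hypothesis

**Theorem 1.** *Fix $h^*\in H$ and an isolated learner. Depending on the run, one can choose an expert, mark some cells as surprising, and mark some honest rounds as ambiguous, so that:*

1. *outside surprising cells and ambiguous rounds, the expert's loss in round $t$ is at most $c_t(h^*)$;*
2. *each honest round is ambiguous with probability at most $6d/(m+1)$;*
3. *the expected number of surprising cells, out of $k^2$, is $O(kd\ln(2k(m+1)))$.*

We first choose the expert, which gives the first assertion. Claim 1 gives the second, and Claims 2 and 3 give the third.

Suppose the expert holds $V\ni h^*$ during a phase. Let $W$ consist of the hypotheses in $V$ that agree with $h^*$ on all reports of that phase. Say that the phase makes *progress* if

$$\mathbb E_{S\sim D^m}\frac{\Pi(W,S)}{\Pi(V,S)}<\frac9{10}.$$

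We choose the expert that replaces $V$ by $W$ exactly after the phases that make progress. The potential $\mathbb E_S\ln\Pi(V,S)$ lies in $[0,d\ln(m+1)]$. Since $\ln u\le u-1$, each update lowers it by more than $1/10$. There are therefore at most $U$ updates, and this is one of our experts.

Call a report $z$ a *surprise* if $\rho_{h^*(z)}(z)\le2/3$ for this expert, and call a cell *surprising* if it contains a surprise. Call an honest round *ambiguous* if its report has both $\rho_0>2/3$ and $\rho_1>2/3$.

If the expert accepts $z$ and $h^*$ rejects it, then $z$ is a surprise. If the expert rejects an honest report that $h^*$ accepts, then the report is a surprise or the round is ambiguous. Together with (1), this proves the first assertion.

For the three claims, condition on the earlier phases, so that $V$ is fixed.

**Claim 1.** *An honest round is ambiguous with probability at most $6d/(m+1)$.*

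*Proof.* Let $S\sim D^m$ and $x\sim D$ be independent. Write $\Pi=\Pi(V,S)$ and

$$\Pi^+=\Pi(V,(S,x))=\Pi(V^{x\to0},S)+\Pi(V^{x\to1},S)\le2\Pi.$$

The difference $\Pi^+-\Pi$ counts the cube edges in the last direction among the labelings of $(S,x)$. Exchangeability and one-inclusion density give

$$\mathbb E\frac{\Pi^+-\Pi}{\Pi}\le2\,\mathbb E\frac{\Pi^+-\Pi}{\Pi^+}\le\frac{2d}{m+1}.$$

So $\rho_0(x)+\rho_1(x)-1$ is nonnegative and has mean at most $2d/(m+1)$. It exceeds $1/3$ in an ambiguous round. Apply Markov's inequality. ∎

We cannot assume that the empirical ratios $\rho_b(z)$ converge uniformly in $z$, because their definition asks whether *some* hypothesis realizes a labeling. Naming a witness for each labeling gives a lower bound that does converge uniformly.

Fix $W\subseteq V$. For each block $S$ and each labeling $\pi$ that $W$ induces on it, fix $h_{S,\pi}\in W$ inducing $\pi$. Draw a *random witness* by taking $S\sim D^m$ and a uniformly random labeling $\pi$ among those induced by $V$. The witness is $h_{S,\pi}$ if $W$ induces $\pi$, and does not exist otherwise. Let $g(z)$ indicate that the witness exists and agrees with $h^*$ at $z$.

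**Claim 2.** *With probability at least $1-1/k$ over a fresh batch,*

$$\rho_{h^*(z)}(z)\ge\mathbb E g(z)-\tfrac1{10}\qquad\text{for all }z\in X.$$

*Proof.* Draw $g_s$ as above using the block $S_s$. A labeling whose witness agrees with $h^*$ at $z$ is induced by $V^{z\to h^*(z)}$. Hence

$$\rho_{h^*(z)}(z)\ge\frac1B\sum_s\mathbb E[g_s(z)\mid S_s].$$

The vector $(g_s(z))_{s\le B}$ is determined by $h^*(z)$ and the values of at most $B$ witnesses at $z$. By Sauer's lemma for the dual class, it takes at most $2(eB/d^*)^{d^*}$ values as $z$ varies. Jensen's inequality, symmetrization and Massart's lemma give

$$\mathbb E\sup_z\Bigl(\mathbb Eg(z)-\frac1B\sum_s\mathbb E[g_s(z)\mid S_s]\Bigr)\le2\sqrt{\frac{2\ln\bigl(2(eB/d^*)^{d^*}\bigr)}{B}}\le\frac1{20}$$

when $C_0$ is large. Replacing one block changes the supremum by at most $1/B$. By McDiarmid's inequality, it exceeds $1/10$ with probability at most $e^{-B/200}\le1/k$. ∎

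**Claim 3.** *The expected number $\mu$ of surprising cells in the phase satisfies*

$$\mu\le k\Pr[\text{progress}]+8d\log_2(2k+1)+17.$$

*Proof.* Let $Z_j$ be the first surprise in cell $j$, or $\bot$ if there is none. For the analysis, run the phase a second time from the same past, with fresh batches, honest agents and spammer randomness. Define $Z_j'$ from the second run. By isolation, the pairs $(Z_j,Z_j')$ satisfy the hypothesis of Lemma 1. Let $G$ be the quantity in that lemma for the sets $\{z:h(z)\ne h^*(z)\}$, $h\in H$.

Condition on the first run, which determines $W$, and suppose it makes no progress. Then a random witness exists with probability at least $9/10$. Let $e(z)$ be the probability that it exists and disagrees with $h^*$ at $z$, and put $e(\bot)=0$. Then $\mathbb Eg(z)\ge9/10-e(z)$.

The batches of the second run are independent of $W$. If batch $j$ satisfies Claim 2 and $Z_j'\ne\bot$, then

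$$\frac23\ge\frac9{10}-e(Z_j')-\frac1{10},\qquad\text{so}\qquad e(Z_j')\ge\frac18.$$

In expectation, at most one batch fails Claim 2. Every witness lies in $W$, so it agrees with $h^*$ at every $Z_j\neq\bot$. Averaging over witnesses gives $G\ge\sum_je(Z_j')$.

The conditional expectation of $G$ is therefore at least $(\mu-1)/8$ whenever the first run makes no progress. It follows that

$$\mu\Pr[\text{no progress}]\le1+8\,\mathbb EG.$$

Add $\mu\Pr[\text{progress}]\le k\Pr[\text{progress}]$ and apply Lemma 1. ∎

Now sum Claim 3 over the $k$ phases. At most $U$ phases make progress, so the expected number of surprising cells is at most $kU+k(8d\log_2(2k+1)+17)$. This completes the proof of Theorem 1. ∎

## 4 Regret Minimization

A single copy of Hedge would carry information between the cells of a phase. We therefore run $k$ copies, each of which receives one cell per phase. The batches come from honest agents seen before the current epoch.

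> **Algorithm 1: Learning with isolated cells**
>
> Set $k=\lceil(n/d^*)^{1/3}\rceil$ and $L=\lceil n/k^2\rceil$. Play in epochs. An epoch that starts after $P$ honest arrivals ends after $P+1$ more, or at round $n$. In each epoch:
>
> 1. Set $m=\lfloor P/(k^2B)\rfloor$ and form $k^2$ disjoint batches from the $P$ honest reports. Discard all other state.
> 2. Create the experts of Section 3.1 and $k$ copies of Hedge.
> 3. In cell $j$ of each phase, play $L$ rounds. Publish the weighted average chosen by copy $j$, and update only that copy.

**Theorem 2.** *For every $H$ of finite VC dimension, every oblivious adversary, and every $n\ge2$, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R_S=O\bigl(d\,(d^*)^{1/3}n^{2/3}\log^2n\bigr).$$

*Proof.* We may assume $n\ge d^*$, since otherwise the bound is trivial. Then $L=O(n/k^2)$.

Fix $h^*\in H$ and an epoch. The labels determine the epoch boundaries. Play within the epoch depends on earlier epochs only through the batches, and the learner is isolated. So Theorem 1 applies.

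By (2), $\ln N=O(d^2\log^2n)$. Each copy of Hedge plays at most $kL$ rounds. Its guarantee holds for all experts on every run, so it covers the expert chosen in Theorem 1. The expected regret against $h^*$ in this epoch is at most

$$O\bigl(k\sqrt{kL\ln N}\bigr)+O(Lkd\log n)+\frac{6d(P+1)}{m+1}.$$

Since $P+1\le(m+1)k^2B$, this is

$$O\Bigl(d\sqrt{nk}\log n+\frac{nd\log n}{k}+dk^2B\Bigr)=O\bigl(d\,(d^*)^{1/3}n^{2/3}\log n\bigr).$$

There are $O(\log n)$ epochs.

It remains to pass from a fixed $h^*$ to the best hypothesis in hindsight. The spam part of $\sum_tc_t(h)$ is deterministic. By symmetrization and Massart's lemma, the honest part deviates from its mean by $O(\sqrt{dn\log n})$ in expectation, uniformly over $H$. This term is absorbed in the bound. ∎

**Corollary 2.1.** *Worst-case expected Stackelberg regret $o(n)$ is achievable if and only if $H$ has finite VC dimension.*

*Proof.* Only necessity remains. Split a large shattered set into two random halves. Let $D$ be uniform on one half, and draw spammers who cannot manipulate from the other. Let the labels be fair coins. Some hypothesis makes no errors. As the set grows, each label becomes asymptotically independent of the current report and the past. The learner's expected loss thus tends to $n/2$. ∎

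When whole agents are i.i.d., including their labels, costs and response rules, one good cell is enough. Let $\operatorname{err}(p)$ be the expected loss of publishing $p$, and let $\mathrm{OPT}=\inf_{h\in H}\mathbb Ec_t(h)$.

**Theorem 3.** *After meeting $\tilde O(d^4/\varepsilon^2+d^3d^*/\varepsilon)$ i.i.d. agents, a learner can output a list of classifiers whose average error is at most $\mathrm{OPT}+\varepsilon$ with probability at least $2/3$.*

She attains this error by publishing a random member of the list. The proof is in Appendix B. The power of $\varepsilon$ is optimal even without manipulation.

**Imperfect agents.** Theorem 2 already permits any affordable response, however poor. Affordability enters only through (1), so each unaffordable report adds at most $1$ to the regret bound.

Alternatively, suppose spammers maximize $p(z)-\kappa_t(z)$ to within $\delta\le1/2$, possibly overpaying. Publish $(1-\delta-1/n)p_t$ in place of $p_t$. Truthful reporting has nonnegative utility, so every report then costs at most $1-1/n$. The scaling adds at most $\delta n+1$ to the regret.

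**Deterministic classifiers.** Publishing $\mathbf 1[p_t>1/2]$ preserves isolation and costs at most twice the weighted loss of Hedge. The expected number of mistakes is then at most twice the benchmark's expected loss plus twice the bound of Theorem 2.

## 5 Spammers Who Read the Honest Traffic

We now let the adversary choose each spammer after seeing the previous honest reports. The learner can then no longer make the cells independent, and no other method works either.

**Theorem 4.** *There is a countable class $H$ of VC dimension at most two with the following property. For every $n$ and every learner, there are a fixed $D$, a fixed $h^*\in H$, and an adversary observing past honest reports, such that $h^*$ makes no errors and the learner's expected loss is at least $n/2-1$. Each spammer has only one affordable report.*

We construct a finite class for each $n$. The proof has three steps:

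1. We define random worlds in which the next spam report looks exactly like the next honest report.
2. We show that any two spam reports determine either their common past or the entire world. This bounds the VC dimension.
3. We describe the adversary.

### 5.1 The Construction

**Slots and histories.** The empty sequence is a *history*. Let $\sigma$ be a history of length less than $n$, and let $a\in[n^3]$ differ from the roots of all its entries. We may extend $\sigma$ by the *honest slot* $a$ or by the *spam slot* $v=(\sigma,a)$. Both slots have *root* $a$.

Write $\sigma_v=\sigma$, and let $|v|$ be the length of $\sigma$ plus one. A history containing $v$ must begin with $(\sigma_v,v)$. Two spam slots are *comparable* if some history contains both.

**Worlds and points.** A world is a tuple $\omega=(\gamma^1,\dots,\gamma^{n+2})$. For each slot $i$, we define a level-$\ell$ point $P_i^\ell(\omega)$ depending only on $\gamma^1,\dots,\gamma^\ell$. For a history $\sigma$, the sequence $P_\sigma^\ell(\omega)$ of the points of its slots is a *transcript*.

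Let $P_i^0$ be the root of $i$. Given level $\ell-1$, proceed as follows.

- A spam slot $v$ with $|v|\le\ell$ has its *own key* $q_v^\ell(\omega)=(v,P_{\sigma_v}^{\ell-1}(\omega))$. Let $Q_\ell$ be the finite set of all such keys, over all such $v$ and all $\omega$.
- A key $(v,\tau)$ is *hidden* from the entries of $\tau$ and *visible* to all other level-$(\ell-1)$ points. Note that $\tau$ has at most $\ell-1$ entries.
- The component $\gamma^\ell$ ranges over all functions $Q_\ell\to\mathbb Z_3$.
- The point $P_i^\ell(\omega)$ consists of $P_i^{\ell-1}(\omega)$ and a table. The table lists $\gamma^\ell$ on the keys visible to $P_i^{\ell-1}(\omega)$, with $1$ added at the own key of $i$ if it has one.

Every point contains its root, so a slot's own key is always visible to it. Write $P_i=P_i^{n+2}$. The domain consists of all these points, and $h_\omega$ rejects exactly the points $P_v(\omega)$ of spam slots $v$.

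**Claim 4.** *Let $v=(\sigma,a)$ be a spam slot. For uniformly random $\omega$, the pairs $(P_\sigma,P_v)$ and $(P_\sigma,P_a)$ have the same distribution.*

*Proof.* Obtain $\omega'$ from $\omega$ by adding $1$ to $\gamma^\ell(q_v^\ell(\omega))$ for every $\ell\ge|v|$. The location of each change depends only on lower levels, so this map is a bijection.

We show by induction that $P_\sigma^\ell(\omega')=P_\sigma^\ell(\omega)$ and $P_a^\ell(\omega')=P_v^\ell(\omega)$. Assume this at level $\ell-1$. The slots in $\sigma$ then have the same own keys in both worlds, and the changed key is hidden from them. So their tables are unchanged. The table of $a$ in $\omega'$ acquires exactly the increment that $v$ has in $\omega$. ∎

### 5.2 Bounding the VC Dimension

Say that a level-$\ell$ point $u$ *exposes* a key against a level-$\ell$ point $u'$ if both level-$\ell$ tables list the key and the entry of $u$ equals that of $u'$ plus $1$. This depends only on the two points. Since $1\ne-1$ in $\mathbb Z_3$, the definitions give the following.

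**(E)** For distinct slots $i,i'$ in one world, $P_i^\ell$ exposes $q$ against $P_{i'}^\ell$ if and only if $q$ is the own key of $i$ at level $\ell$ and is visible to $P_{i'}^{\ell-1}$.

We use two consequences.

**(a)** If $v$ is a spam slot, $i\ne v$ and $\ell\ge|v|$, then $P_v^\ell\ne P_i^\ell$. Indeed, either their roots differ or the first exposes a key against the second. In particular, $h_\omega$ accepts every honest point $P_a(\omega)$.

**(b)** An entry of a transcript can expose a key only against a later entry.

**Claim 5.** *Let slot $i$ come after spam slot $v$ in some history, and let $\ell\ge|v|$. Suppose a transcript $P_\eta^\ell(\omega')$ contains both $P_v^\ell(\omega)$ and $P_i^\ell(\omega)$. Then $\eta$ properly extends $(\sigma_v,v)$. If $\ell>|v|$, then also $P_{\sigma_v}^\ell(\omega')=P_{\sigma_v}^\ell(\omega)$.*

*Proof.* The root of $i$ does not occur in $\sigma_v$, so the first point exposes $q_v^\ell(\omega)$ against the second. Apply (E) and (b) in $\omega'$. The first point occupies slot $v$ of $\eta$, the second occupies a later slot $i'$, and $q_v^\ell(\omega')=q_v^\ell(\omega)$. This proves the first assertion. It also shows that $P_{\sigma_v}^{\ell-1}$ is the same in both worlds.

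For the second assertion, use induction on $\ell$. Fix a slot $u$ in $\sigma_v$. Its level-$(\ell-1)$ point and its own key, if any, are the same in both worlds. It remains to show that the worlds agree on $\gamma^\ell(q)$ for every $q$ visible to that point.

Suppose $q$ were hidden from both $P_v^{\ell-1}(\omega)$ and $P_i^{\ell-1}(\omega)$, so that its transcript contains both. If $\ell-1=|v|$, the first assertion makes this transcript longer than $\ell-1$, which is impossible. If $\ell-1>|v|$, induction shows that it contains $P_u^{\ell-1}(\omega)$, contradicting visibility.

So one of the two given points lists $q$. The own keys of $v,i$ in $\omega$, and of $v,i'$ in $\omega'$, are hidden from $P_u^{\ell-1}$, so $q$ is none of them. The listed entry therefore equals $\gamma^\ell(q)$ in both worlds. ∎

**Claim 6.** *Let $v,w$ be incomparable spam slots. If $h_{\omega'}$ rejects both $P_v(\omega)$ and $P_w(\omega)$, then $\omega'=\omega$.*

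*Proof.* Assume $|v|\le|w|=j$. By (a) and (E), at every level $\ell>j$ each of the two points exposes its own key against the other. Apply (E) in $\omega'$ at level $n+2$. The two points occupy slots $v$ and $w$ in $\omega'$ as well, and $P_{\sigma_w}^{n+1}(\omega')=P_{\sigma_w}^{n+1}(\omega)$.

Suppose inductively that the worlds agree below level $\ell$. Then all own keys at level $\ell$ agree. It suffices to show that each $q\in Q_\ell$ is listed by a slot whose level-$\ell$ point is the same in both worlds. Recall that $q$ is hidden from at most $\ell-1$ points.

- If $\ell\le j$, the $j$ slots of $(\sigma_w,w)$ have distinct roots, so one of them lists $q$.
- If $\ell=j+1$, those slots together with $v$ have $j+1$ distinct level-$j$ points by (a), so again one lists $q$.
- If $\ell\ge j+2$, then $P_v^{\ell-1}$ and $P_w^{\ell-1}$ expose keys against each other. By (b), no transcript contains both, so $v$ or $w$ lists $q$. ∎

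*Proof of Theorem 4.* Suppose three points are shattered. Then some $h_\omega$ rejects all three. If two of their slots are incomparable, Claim 6 shows that no hypothesis rejects those two points and accepts the third.

Otherwise the slots occur in one history, say in the order $v_1,v_2,v_3$. Let $h_{\omega'}$ reject the last two points. If their slots in $\omega'$ are incomparable, then $\omega'=\omega$ by Claim 6. If they are comparable, Claim 5 gives $P_{v_1}(\omega')=P_{v_1}(\omega)$. Either way $h_{\omega'}$ rejects the first point too, a contradiction. So the VC dimension is at most two.

Let $H$ be the union of these classes over $n$, on disjoint domains, with each hypothesis accepting everything outside its own domain. Points that are rejected together lie in one domain, so the VC dimension remains at most two.

Choose $\omega$ uniformly. Let $h^*=h_\omega$, and let $D$ be uniform on $\{P_a(\omega):a\in[n^3]\}$. The adversary maintains the history $\sigma$, reading roots from the honest reports. In each round it tosses a fair coin. On heads an honest agent arrives. On tails it draws a uniform root $a$ and sends a spammer whose only affordable report is $P_{(\sigma,a)}(\omega)$. Once a root repeats, it sends only honest agents. A repeat occurs with probability at most $1/(2n)$, and $h^*$ never errs.

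The slots are independent of $\omega$. Condition on $\sigma$ and on the current root, with no repeat so far. By Claim 4, the label is independent of the past and current reports taken together. The learner's expected loss in this round is thus $1/2$, and her total is at least $n/2-1$. By averaging, some fixed $\omega$ attains this bound. ∎

In the model of Goel et al. (2023), the learner sees a point and then predicts its label or abstains. She pays for every wrong prediction and for every abstention on an i.i.d. point.

**Corollary 4.1.** *For prediction with abstention under an unknown distribution and adaptive clean-label injections, a class of VC dimension at most two forces expected total error at least $n/2-1$.*

*Proof.* Treat the spammers as injections, and treat abstention as rejection. Our loss is then at most the total error in that model. ∎

Goel et al. obtain sublinear error for all classes of VC dimension one, so two is the smallest dimension at which learning fails.

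## 6 Discussion and Open Questions

Against obliviously chosen spammers, ignorance of their costs does not change which classes are learnable. We have not determined its quantitative price. The exponent $2/3$ in Theorem 2 comes from keeping cells independent, while the lower bound inherited from ordinary classification has exponent $1/2$. Our bounds also involve $d^*$, which can be exponential in $d$. Is either loss necessary?

A second direction is to make the learner efficient. Agnostic learning is computationally hard even without manipulation, so the natural goal is an algorithm that makes polynomially many calls to an empirical risk minimizer. Finally, Theorem 4 and Appendix A show that neither the VC dimension nor the Littlestone dimension characterizes learnability against spammers who read honest traffic. What does?

## References

- Ahmadi, Beyhaghi, Blum and Naggita (2021). The strategic perceptron. *EC*.
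- Ahmadi, Blum and Yang (2023). Fundamental bounds on online strategic classification. *EC*.
- Assouad (1983). Densité et dimension. *Annales de l'Institut Fourier*.
- Bakhtiari, Jamieson, Lattimore and Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- Ben-David, Pál and Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- Braverman and Garg (2020). The role of randomness and noise in strategic classification. *FORC*.
- Braverman, Kol, Moran and Saxena (2021). Near optimal distributed learning of halfspaces for two parties. *COLT*.
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*.
- Chen, Liu and Podimata (2020). Learning strategy-aware linear classifiers. *NeurIPS*.
- Cohen, Mansour, Moran and Shao (2024). Learnability gaps of strategic classification. *COLT*.
- Dong, Roth, Schutzman, Waggoner and Wu (2018). Strategic classification from revealed preferences. *EC*. arXiv:1710.07887.
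- Edelman and Goel (2026). Reliable abstention under adversarial injections: tight lower bounds and new upper bounds. Preprint.
- Goel, Hanneke, Moran and Shetty (2023). Adversarial resilience in sequential prediction via abstention. *NeurIPS*.
- Haghtalab, Lykouris, Nietert and Wei (2022). Learning in Stackelberg games with non-myopic agents. *EC*.
- Haghtalab, Roughgarden and Shetty (2020). Smoothed analysis of online and differentially private learning. *NeurIPS*.
- Haussler, Littlestone and Warmuth (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*.
- Hodkinson and Otto (2003). Finite conformal hypergraph covers and Gaifman cliques in finite structures. *Bulletin of Symbolic Logic*.
- Hutton, Melrod and Shao (2026). On randomized algorithms in online strategic classification. arXiv:2602.06257.
- Montasser, Hanneke and Srebro (2019). VC classes are adversarially robustly learnable, but only improperly. *COLT*.
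- Montasser, Hanneke and Srebro (2021). Adversarially robust learning with unknown perturbation sets. *COLT*.
- Moran and Yehudayoff (2016). Sample compression schemes for VC classes. *Journal of the ACM*.
- Shao, Blum and Montasser (2023). Strategic classification under unknown personalized manipulation. *NeurIPS*.
- Sundaram, Vullikanti, Xu and Yao (2021). PAC-learning for strategic classification. *ICML*.
- Yu and Blanchard (2026). Distribution-free sequential prediction with abstentions. Preprint.

## A A Sharper Regret Bound for Linear Classifiers

Let $h_\beta(z)=\mathbf 1[\langle\beta,z\rangle\ge0]$ on $\mathbb R^d$. Here the experts can be built directly. We use the triangulation idea behind the containers of Braverman et al. (2021). Haghtalab et al. (2020) applied such brackets to online learning.

**Theorem 5.** *For linear classifiers and $n\ge\max\{d,2\}$, expected Stackelberg regret $O(\sqrt{dn}\log n+d^2\log^2n)$ is achievable, even against an adaptive adversary.*

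*Proof.* Use the epochs of Algorithm 1, and let $S$ contain the $P$ honest reports preceding an epoch. Consider the arrangement of the hyperplanes $x^\perp$ for nonzero $x\in S$, together with the coordinate hyperplanes. Its faces are relatively open cones with pointed closures. Choose a point $v_F$ in each face $F$.

For each descending chain $F_1,\dots,F_s$ of nonzero faces, where $0\le s\le d$, create the expert $\min_i h_{v_{F_i}}$. The empty chain accepts everything. There are $n^{O(d)}$ faces, each with at most $P+d$ facets, so there are $n^{O(d)}$ experts. Run Hedge on them.

Let $\beta$ lie in a nonzero face $F$. Subtract from $\beta$ the largest multiple of $v_F$ that leaves it in the closure of $F$. The remainder lies in a proper face. Repeating, we write $\beta$ as a nonnegative combination of the points $v_{F_i}$ along a chain.

The expert of this chain is pointwise at most $h_\beta$, so it does no worse on spam. Moreover, no point of $S$ is accepted by $h_\beta$ and rejected by any $h_{v_{F_i}}$, because $v_{F_i}$ lies in the closure of $F$.

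Differences of two halfspaces have VC dimension $O(d)$. Apply Lemma 1 to $S$ and the next $P$ honest draws. Simultaneously for all $\beta$, the expert makes at most $dG+1$ more errors than $h_\beta$ on the epoch's honest agents, where $\mathbb EG=O(d\log n)$.

An epoch of length $T$ thus contributes $O(\sqrt{Td\log n}+d^2\log n)$. Sum over the $O(\log n)$ epochs using Cauchy–Schwarz. ∎

## B Missing Proof in Section 4

*Proof of Theorem 3.* Let $\lambda=\ln(2dd^*/\varepsilon)$. Choose $C_1$ large and then $C_2$ large in terms of $C_1$, and set

$$k=\lceil C_1d\lambda\rceil,\qquad n_0=\lceil600dk^2B/\varepsilon\rceil,\qquad L=\lceil C_2d^2\lambda^2/\varepsilon^2\rceil.$$

Observe $n_0$ agents and form batches from the $P$ honest ones, with $m=\lfloor P/(k^2B)\rfloor$. Run the schedule of Section 3.1 with a fresh copy of Hedge in every cell. Output the classifiers published in the cell with the smallest total loss. This uses $n_0+k^2L$ agents, as claimed.

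Fix $h^*$ with $\mathbb Ec_t(h^*)\le\mathrm{OPT}+\varepsilon/5$. Conditionally on the labels and the spammers, Theorem 1 applies. A uniformly random cell is therefore surprising with probability $O(d\ln(2k(n_0+1))/k)\le1/20$.

Let $\alpha$ be the probability that an agent is honest. Since $P$ is binomial, $\alpha\,\mathbb E[1/(P+1)]\le1/n_0$. The expected fraction of ambiguous rounds in a cell is thus at most $6dk^2B/n_0\le\varepsilon/100$. By Markov's inequality, with probability at least $9/10$ some cell is unsurprising and has at most $\varepsilon L/5$ ambiguous rounds.

By (2) and the choice of $L$, Hedge has regret at most $\varepsilon L/5$ in that cell. Its total loss there is at most $\sum_tc_t(h^*)+2\varepsilon L/5$.

Finally, apply the Azuma–Hoeffding inequality and a union bound over cells. With probability at least $9/10$, in every cell the total loss is within $\varepsilon L/5$ of $\sum_t\operatorname{err}(p_t)$, and $\sum_tc_t(h^*)$ is within $\varepsilon L/5$ of its mean. When both events hold, the selected cell has average error at most $\mathrm{OPT}+\varepsilon$. ∎
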